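# MID Property for Delay Systems: Exact Criteria for the Multiplicities $n+m$ and $n+m-1$, and Root Counts for Lower Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplicity-induced dominancy (MID) for scalar linear equations of order $n$ with one delay $\tau$ and a delayed part of order $m$, where $1\le m\le n$. We give necessary and sufficient conditions for a real characteristic root $\lambda_0$ of multiplicity $n+m$ or $n+m-1$ to be dominant. In the retarded case, a real root of multiplicity $n+m$ is dominant exactly when $\lambda_0\ge -a_{n-1}/n-(m+1)/\tau$, where $a_{n-1}$ is the non-delayed coefficient of order $n-1$. For all intermediate multiplicities we give a sufficient polynomial test. Finally, the number of roots to the right of a real root of multiplicity at least $n+m+1-d$ is bounded independently of the coefficients and the delay if and only if $n-m\ge\lfloor 3d/2\rfloor$.

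## I. Introduction

A feedback loop with a delay has infinitely many characteristic roots, while its controller has only a few gains. Assigning some of the roots therefore fixes the decay rate only if no other root lies to their right; see [1] for background. One way of seeking this is to assign a real root of high multiplicity. When such a root is the rightmost one, it is said to have the *multiplicity-induced dominancy* (MID) property.

For an equation of order $n$ with a delayed part of order $m\le n$, the largest possible multiplicity is $n+m+1$, and a root attaining it is always dominant [2], [3]. Roots with an *intermediate* multiplicity, between $n+1$ and $n+m$, need not be. Boussaada, Mazanti, Niculescu and Benarab [4] parametrized the equations having a given real root of multiplicity $n+m$ by one real number $A$. Their main result [4, Theorem 10] is a sufficient condition for dominance, which must be verified along segments ending at the unknown roots. That approach was developed in [5] and [6]. Other sufficient conditions concern real-rooted plants [7] and the multiplicity $n+1$ [8], and second-order equations are analyzed in detail in [9], [10]. We know of no explicit necessary and sufficient condition for general $n$ and $m$ at an intermediate multiplicity.

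This paper makes three contributions, all for $1\le m\le n$. First, we characterize dominance for real roots of multiplicity $n+m$ and $n+m-1$, in both the retarded and the neutral case (Theorem 6 and Corollary 7). For $m\le2$ this covers every intermediate multiplicity. Second, we show that in the retarded case no exact semialgebraic criterion exists below the multiplicity $n+m$, and we give a sufficient algebraic test for all intermediate multiplicities (Proposition 8 and Theorem 9). Third, for every multiplicity we decide whether the number of roots to the right of the multiple root is uniformly bounded, and we find its exact maximum when $n-m$ is large enough (Theorem 11).

Section II collects the tools and states the problem. Section III contains the results and their proofs. Section IV applies them to a pendulum, and Section V concludes.

*Notations.* The open left and right half-planes are $\mathbb C_-$ and $\mathbb C_+$. The symbol $\partial$ denotes differentiation, and $\Phi(a,b,\cdot)$ is Kummer's function. Zeros are counted with multiplicity. We write $N=n+m$.

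## II. Prerequisites and Problem Formulation

Let $1\le m\le n$ and $\tau>0$. The equation
$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^m\alpha_ky^{(k)}(t-\tau)=0,$$
with real coefficients, has the characteristic function
$$\Delta(\lambda)=\lambda^n+\sum_{k=0}^{n-1}a_k\lambda^k+e^{-\lambda\tau}\sum_{k=0}^m\alpha_k\lambda^k .$$
We call $m<n$ the retarded case and $m=n$ the neutral case. A real root $\lambda_0$ is *dominant* if no root has a larger real part, and *strictly dominant* if all other roots have a smaller real part. The *normalized quasipolynomial* is
$$D(z)=\tau^n\Delta(\lambda_0+z/\tau)=P(z)+Q(z)e^{-z},\tag{1}$$
where $P$ is monic of degree $n$ and $\deg Q\le m$. Thus $\lambda_0$ is dominant if and only if $D$ has no zero in $\mathbb C_+$.

### A. Zeros of Quasipolynomials

In this subsection and the next, $n$ and $m$ are arbitrary nonnegative integers. Let $\mathcal V_{n,m}$ be the space of functions $P+Qe^{-z}$ with real polynomials satisfying $\deg P\le n$ and $\deg Q\le m$.

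**Proposition 1** (Pólya–Szegő [11, Part Three, Problem 206.2]). *A nonzero element of $\mathcal V_{n,m}$ has at most $n+m+1+H/(2\pi)$ zeros in a closed horizontal strip of height $H\ge0$.*

The next lemma is a form of the Gauss–Lucas argument for entire functions (cf. [12]). We include its proof.

**Lemma 2.** *Let $F=P+Qe^{-z}$, where $P\ne0$ and $Q$ are complex polynomials. If $Q\neq0$, then $F$ has infinitely many zeros $z_j$, and*
$$\Re\frac{F'(z)}{F(z)}=-\frac12+\sum_j\Re\frac1{z-z_j}\qquad\text{whenever }F(z)\ne0.\tag{2}$$
*Whether or not $Q=0$, if $F$ has no zero in $\mathbb C_+$, then $\Re(F'/F)>-\frac12$ on $\mathbb C_+$.*

*Proof.* Let $Q\ne0$. The equation $F(z_j)=0$ gives $\Re z_j=O(\log|z_j|)$ for large $|z_j|$. As $F$ has order one, $\sum_{z_j\ne0}|\Re z_j|/|z_j|^2<\infty$. Hadamard's factorization then gives (2) with some constant $c$ in place of $-\frac12$.

Add this identity at $z=x$ and $z=-x$, and let $x\to+\infty$. The left side tends to $-1$. The $j$th term of the series is
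$$\frac{2(x^2-|z_j|^2)\,\Re z_j}{|x^2-z_j^2|^2}.$$
It tends to zero. For all but finitely many $j$ we have $\Re z_j^2<0$, and then its modulus is at most $4|\Re z_j|/|z_j|^2$. Dominated convergence gives $c=-\frac12$.

Since $F'(x)/F(x)\to0$, the sum in (2) cannot be finite. The last assertion follows from (2), or from $\Re(P'/P)\ge0$ if $Q=0$. ∎

### B. Padé Remainders and Kummer Functions

The Padé remainders of the exponential are
$$R_{n,m}(z)=\frac{z^{n+m+1}}{m!}\int_0^1t^m(1-t)^ne^{-zt}\,dt=\frac{n!\,z^{n+m+1}}{(n+m+1)!}\,\Phi(m+1,n+m+2,-z).$$
Integration by parts shows that $R_{n,m}\in\mathcal V_{n,m}$, with
$$R_{n,m}(z)=z^n-n(m+1)z^{n-1}+\dots+\Big((-1)^{n+1}\frac{n!}{m!}z^m+\cdots\Big)e^{-z}.\tag{3}$$
By Proposition 1, every element of $\mathcal V_{n,m}$ vanishing at $0$ to order at least $n+m+1$ is a multiple of $R_{n,m}$. We refer to this as *uniqueness*.

**Proposition 3** ([13]; see also [3, Proposition 2.10]). *The nonzero zeros of $R_{n,m}$ lie in $\mathbb C_-$ if $n>m$, on the imaginary axis if $n=m$, and in $\mathbb C_+$ if $n<m$.*

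### C. Problem Formulation

Let $1\le m\le n$ and $0\le d\le N$, and let $\lambda_0$ be a real root of $\Delta$ of multiplicity at least $M=N+1-d$. We ask when $\lambda_0$ is dominant. For $d\le2$ the answer involves the numbers
$$A=1-(-1)^n\frac{(m-1)!}{(n-1)!}\,\tau^{n-m}e^{-\lambda_0\tau}\alpha_m,\qquad B=\frac{\tau^{1-m}}{(n-1)!}\,\Delta^{(N-1)}(\lambda_0).\tag{4}$$

We also ask by how much dominance can fail. Let $\nu(n,m,d)$ be the supremum, over all such $\Delta$ and $\lambda_0$, of the number of roots with real part greater than $\lambda_0$.

## III. Main Results

### A. Quotients of Contiguous Remainders

Write
$$R=R_{n,m},\qquad T=R_{n-1,m},\qquad S=R_{n-1,m-1}.$$
In this subsection we also allow $m=0$ in statements not involving $S$. The following contiguous relations are classical.

**Lemma 4.** *For $n\ge1$ and $m\ge0$,*
$$R'=nT,\qquad R=z(T+T')-NT.$$
*If also $m\ge1$, then*
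$$T'=S-T,\qquad R=zS-NT,\qquad zS'=(N-1)S-mT.\tag{5}$$

*Proof.* The functions $R'$, $z(T+T')-NT$ and $T+T'$ belong to $\mathcal V_{n-1,m}$, $\mathcal V_{n,m}$ and $\mathcal V_{n-1,m-1}$, respectively. They vanish at $0$ to orders at least $N$, $N+1$ and $N-1$. Uniqueness and the leading coefficients identify them as $nT$, $R$ and $S$. Differentiating $R=zS-NT$ gives the last identity. ∎

For $m\geq1$, put
$$\psi(z)=\frac{T(z)}{S(z)}=\frac zN\,\frac{\Phi(m+1,N+1,-z)}{\Phi(m,N,-z)}.$$
The use of quotients of Kummer functions to locate zeros goes back at least to Wynn [14].

**Lemma 5.**

1. *If $1\le m\le n$, then $\Re\big(R/(zS)\big)>0$ on $\mathbb C_+$. If $m<n$, this holds on $\overline{\mathbb C_+}\setminus\{0\}$.*
2. *If $1\le m<n$, then $\psi$ is holomorphic near $\overline{\mathbb C_+}$, and $|\psi-1|\le1$ on $\overline{\mathbb C_+}$.*
3. *If $0\le m<n$ and $z\in\mathbb C_+\setminus\mathbb R$, then $T(z)\ne0$ and $R(z)/T(z)\notin\mathbb R$.*

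*Proof.* We use Lemma 2 and Proposition 3 throughout.

1) We have $zS/R=1+(N/n)R'/R$. Its real part exceeds $1-N/(2n)\ge0$ on $\mathbb C_+$. If $m<n$, it is at least $1-N/(2n)>0$ on $\overline{\mathbb C_+}\setminus\{0\}$.

2) The function $S$ has no zero in $\overline{\mathbb C_+}\setminus\{0\}$, and $\psi(z)=z/N+O(z^2)$. At points of $\overline{\mathbb C_+}$ where $\psi\ne0$, we have $\Re(1/\psi)=1+\Re(T'/T)\ge\frac12$. This is equivalent to $|\psi-1|\le1$.

3) Write $R/T=zv(z)$ with $v=1+T'/T-N/z$. The term $N/z$ is the contribution of the origin to (2) for $T$, so $\Re v\ge\frac12$ on $\mathbb C_+$. Thus $v$ maps $\mathbb C_+$ into itself, is not onto, and commutes with conjugation. The Schwarz–Pick lemma at the points $z,\bar z$ gives $|\Im v(z)|/|v(z)|<|\Im z|/|z|$, that is, $|\arg v(z)|<|\arg z|$. Hence $0<|\arg(zv(z))|<\pi$. ∎

### B. Necessary and Sufficient Conditions for the Multiplicities $n+m$ and $n+m-1$

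For $1\le m<n$, set $\beta(A)=0$ if $A\le N/m$, and
$$\beta(A)=\max\big\{mA\,\Re\psi(i\omega)\ :\ \omega>0,\ \ mA\,\Im\psi(i\omega)=\omega\big\}\qquad\text{if }A>N/m.\tag{6}$$
By Lemma 5, only frequencies $\omega\le mA$ can occur in (6).

**Theorem 6.** *Let $1\le m\le n$, let $\lambda_0$ be a real root of $\Delta$ of multiplicity at least $n+m-1$, and define $A,B$ by (4).*

1. *If $m=n$, then $\lambda_0$ is dominant if and only if $0\le A\le2$ and $B\ge0$.*
2. *If $m<n$, then $\lambda_0$ is dominant if and only if $B\ge\beta(A)$. Dominance is strict except when $A>N/m$ and $B=\beta(A)$. For $A>N/m$, the maximum in (6) exists and satisfies*
$$\frac{A(mA-N)}{A-2}\le\beta(A)<2mA.\tag{7}$$

*Proof.* By (3) and the choice of $A$, the function $D-zS+mAT$ lies in $\mathcal V_{n-1,m-1}$. It vanishes at $0$ to order at least $N-1$, so it is a multiple of $S$. Since $S^{(N-1)}(0)=(n-1)!$, the multiple is $BS$. Hence
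$$D=(z+B)S-mAT=R+(N-mA)T+BS.\tag{8}$$
If $B<0$, then $D(x)$ is negative for small $x>0$ and positive for large $x$. So $B\ge0$ is necessary for dominance.

*The case $0\le A\le N/m$, $B\ge0$.* With $\theta=mA/N\in[0,1]$, (5) and (8) give
$$\frac D{zS}=1-\theta+\theta\frac R{zS}+\frac Bz .$$
By Lemma 5, the right side has positive real part on $\mathbb C_+$, and on $\overline{\mathbb C_+}\setminus\{0\}$ if $m<n$. This gives dominance, which is strict if $m<n$.

*The case $m=n$, $A\notin[0,2]$.* As the integer $k$ tends to infinity, $D(z+2\pi ik)/(2\pi ik)^n$ tends locally uniformly to $1+(-1)^n(1-A)e^{-z}$. The zeros of this limit have real part $\log|1-A|>0$. By Hurwitz's theorem, $\lambda_0$ is not dominant. This completes part 1.

*The case $m<n$, $A<0$, $B\ge0$.* A zero $z\in\overline{\mathbb C_+}\setminus\{0\}$ would satisfy $z+B+m|A|\psi(z)=0$. All three terms have nonnegative real part, so $\Re\psi(z)=0$. Then $|\psi-1|\le1$ forces $\psi(z)=0$, and $z=-B$, which is impossible.

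*The case $m<n$, $A>N/m$.* Here $A>2$. Fix $A$, let $B$ vary in $\mathbb R$, and put $\Psi=mA\psi-z$. The zeros of $D$ in $\overline{\mathbb C_+}\setminus\{0\}$ are the solutions there of $\Psi(z)=B$. By Lemma 5 they satisfy
$$|z+B-mA|\le mA.\tag{9}$$
Dominance fails exactly when $B$ belongs to the open set $U=\mathbb R\cap\Psi(\mathbb C_+)$.

We have $\Psi(0)=0$, $\Psi'(0)=mA/N-1>0$, and $\Psi(x)\to-\infty$ as $x\to+\infty$. Thus $U$ contains $(-\infty,0]$. By (9), $U\subset(-\infty,2mA)$. Therefore $B_1=\min(\mathbb R\setminus U)$ exists and is positive.

Let $B_*$ be a finite endpoint of a component of $U$. By (9), there is a convergent sequence $z_k\in\mathbb C_+$ such that $\Psi(z_k)$ lies in that component and tends to $B_*$. Since $B_*\notin U$ and $B_*>0$,
$$z_k\to i\omega,\qquad \omega\in\mathbb R\setminus\{0\},\qquad\Psi(i\omega)=B_*.\tag{10}$$

The relations (5) give the Riccati equation $\psi'=1-\psi-\psi(N-1-m\psi)/z$. At a point $z\neq0$ with $\Psi(z)=B$, it reads
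$$\Psi'(z)=\kappa(B)-\gamma z+\frac{\eta(B)}z,\tag{11}$$
where
$$\kappa(B)=mA-N-\Big(1-\frac2A\Big)B,\qquad\gamma=1-\frac1A>0,\qquad\eta(B)=\frac{B^2}A-(N-1)B.$$
The function $\kappa$ is strictly decreasing. At an imaginary solution, $\Re\Psi'(i\omega)=\kappa(B)$, so the crossing direction does not depend on the frequency. We conclude in three steps.

*Step 1: $\kappa(B_1)\le0$.* Apply (10) to the component $(-\infty,B_1)$. If $\kappa(B_1)>0$, then $\Psi$ has a local inverse $z(B)$ with $z(B_1)=i\omega$ and $\Re z'(B_1)>0$. So $z(B)\in\mathbb C_-$ for $B$ slightly below $B_1$. This contradicts $z_k\in\mathbb C_+$.

*Step 2: $U=(-\infty,B_1)$.* Suppose that another component has left endpoint $B_2\ge B_1$, and apply (10) to it. For $B$ slightly above $B_2$, the solutions of $\Psi(z)=B$ near $i\omega$ form finitely many Puiseux branches. Each has a real part that is analytic in a root of $B-B_2$. Hence one branch $z(B)$ satisfies $x(B):=\Re z(B)>0$ on an interval $(B_2,B_2+\varepsilon)$, with $x(B)\to0$ as $B\downarrow B_2$. Since $\kappa(B)<0$ there, (11) gives
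$$x'=\frac{\Re\Psi'(z)}{|\Psi'(z)|^2}\le\frac{\sigma}{|\Psi'(z)|^2}\,x,\qquad\sigma=-\gamma+\frac{\eta(B)}{|z|^2}.$$
If $\Psi'(i\omega)\ne0$, the coefficient of $x$ is bounded near $B_2$. If $\Psi'(i\omega)=0$, the imaginary part of (11) gives $\eta(B_2)=-\gamma\omega^2$, so $\sigma\to-2\gamma$ and the coefficient is negative near $B_2$. In both cases $x'\le Cx$ near $B_2$ for some constant $C$. Then $xe^{-CB}$ is positive and nonincreasing, and tends to $0$ as $B\downarrow B_2$. This is impossible.

*Step 3: $B_1=\beta(A)$.* By (10) and conjugation, $\Psi(i\omega)=B_1$ for some $\omega>0$. Suppose that $\Psi(i\omega')=B>B_1$ for some real $\omega'\neq0$. Then $\Re\Psi'(i\omega')=\kappa(B)<0$, so values slightly below $B$ belong to $U$, contrary to Step 2. Thus $B_1$ is the maximum in (6), and dominance is strict for $B>B_1$ but not for $B=B_1$.

The lower bound in (7) is Step 1. The upper bound follows from (9) at $z=i\omega$. ∎

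The multiplicity is at least $n+m$ exactly when $B=0$. Then (8) becomes
$$D(z)=\frac{z^{n+m}}{(m-1)!}\int_0^1t^{m-1}(1-t)^{n-1}(1-At)e^{-zt}\,dt,$$
so $A$ is the parameter of [4, Theorem 9]. The sufficient condition of [4, Theorem 10] can now be replaced by an exact one.

**Corollary 7.** *Let $1\le m\le n$, and let $\lambda_0$ be a real root of $\Delta$ of multiplicity at least $n+m$. If $m=n$, it is dominant if and only if $0\le A\le2$. If $m<n$, it is dominant if and only if $A\le(n+m)/m$, or equivalently*
$$\lambda_0\ge-\frac{a_{n-1}}n-\frac{m+1}\tau,$$
*and it is then strictly dominant.*

*Proof.* Take $B=0$ in Theorem 6, and note that $\beta(A)>0$ for $A>N/m$. By (3), the non-delayed coefficients of $z^{n-1}$ in (8) satisfy
$$N-mA+B=n(m+1)+\tau(a_{n-1}+n\lambda_0).\tag{12}$$
This gives the second form of the condition. ∎

### C. Algebraic Tests for Lower Multiplicities

The transcendental function $\psi$ in (6) cannot be eliminated in favor of polynomial inequalities.

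**Proposition 8.** *Let $1\le m<n$ and $1\le M\le n+m-1$. The normalized quasipolynomials (1) that vanish at $0$ to order at least $M$ and have no zero in $\mathbb C_+$ do not form a semialgebraic subset of the space of coefficients.*

*Proof.* Suppose they do, and intersect this set with the affine plane (8). Then $\{(A,B):B\ge\beta(A)\}$ is semialgebraic, so a nonzero polynomial $\Pi$ vanishes at all its boundary points $(A,\beta(A))$.

As $\psi$ is not even, the two equations $\pm i\omega+B=mA\psi(\pm i\omega)$ define meromorphic functions $A(\omega)\not\equiv0$ and $B(\omega)$. By (6), $\Pi(A(\omega),B(\omega))$ has uncountably many zeros, so it vanishes identically. The field $\mathbb K=\mathbb C(A(\omega),B(\omega))$ therefore has transcendence degree at most one over $\mathbb C$.

Let $P,Q\in\mathbb K[z]$ be the polynomials of (8) for these parameters. Then $P(\pm i\omega)+Q(\pm i\omega)e^{\mp i\omega}\equiv0$, whence
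$$P(i\omega)P(-i\omega)-Q(i\omega)Q(-i\omega)\equiv0 .$$
This is a monic equation of degree $2n$ over $\mathbb K$, so $\omega$ is algebraic over $\mathbb K$.

Write $S=P_S+Q_Se^{-z}$ and $T=P_T+Q_Te^{-z}$. If $Q(i\omega)\equiv0$, then also $P(i\omega)\equiv0$, and (8) gives $P_SQ_T=P_TQ_S$. This is impossible, since the two sides have degrees $N-1$ and $N-2$. Hence $e^{-i\omega}=-P(i\omega)/Q(i\omega)$ is also algebraic over $\mathbb K$. This contradicts the algebraic independence of the functions $\omega$ and $e^{-i\omega}$. ∎

A sufficient algebraic test is nevertheless available for every intermediate multiplicity. It uses $E=(1+\partial)^{m+1}P$, a polynomial that results from eliminating the delayed coefficients (cf. [6], [7]).

**Theorem 9.** *Let $1\le d\le m\le n$, and let $\lambda_0$ be a real root of $\Delta$ of multiplicity at least $n+m+1-d$. Put*
$$b(\xi)=\frac1{n!}\sum_{j=0}^dE^{(n-j)}(0)\,\xi^j .$$
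*If all zeros of $b$ satisfy $\Re\xi\le-\frac12$, then $\lambda_0$ is dominant. If $m<n$, one of the zeros may instead be any negative real number.*

*Proof.* For $1\le j\le d$, the function $R^{(j)}$ lies in $\mathcal V_{n-1,m}$ and vanishes at $0$ to order exactly $N+1-j$. Subtracting a suitable combination of these functions from $D$ leaves $R$, by uniqueness. Thus $D=\tilde b(\partial)R$ with $\deg\tilde b\le d$ and $\tilde b(0)=1$.

The operator $(1+\partial)^{m+1}$ annihilates the delayed part. It maps $R$ to a monic polynomial of degree $n$ vanishing to order $n$ at $0$, namely $z^n$. So $E=\tilde b(\partial)z^n$, which shows that $\tilde b=b$. Consequently
$$D=\prod_{b(\xi)=0}(1-\partial/\xi)\,R .$$

The function $R$ has no zero in $\mathbb C_+$. If $m<n$ and $\xi<0$, neither has $(1-\partial/\xi)R=R+(n/|\xi|)T$, by (8) and Corollary 7. Apply this exceptional factor first, if there is one. By Lemma 2, each factor with $\Re\xi\le-\frac12$ then preserves the absence of zeros in $\mathbb C_+$. ∎

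For $d=1$ we have $b(\xi)=1+(N-mA)\xi/n$, and Corollary 7 shows that the test is also necessary.

### D. Number of Roots to the Right of a Multiple Root

For a real monic polynomial $\ell$, let
$$u_\ell(t)=\frac1{2\pi i}\oint\frac{e^{st}}{\ell(s)}\,ds,\qquad H_p(t)=\det\big[u_\ell^{(j+k)}(t)\big]_{0\le j,k<p},$$
where the contour surrounds all zeros of $\ell$. Call $\ell$ *admissible* if $\deg\ell\ge m+1$ and $H_p(t)\ne0$ for all $t>0$ and $1\le p\le m+1$. Note that $H_p(t_0)=0$ exactly when $q(\partial)u_\ell$ vanishes to order at least $p$ at $t_0$ for some real polynomial $q\ne0$ of degree less than $p$.

We use the following theorem of Pólya [15]. If the Wronskians of the smooth real functions $(f_1),(f_1,f_2),\dots,(f_1,\dots,f_p)$ have no zero on an interval, then every nontrivial real combination of $f_1,\dots,f_p$ has at most $p-1$ zeros there. For admissible $\ell$ and real $q\neq0$, this gives
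$$q(\partial)u_\ell\ \text{ has at most }p-1\text{ zeros in }(0,\infty)\quad\text{if }\deg q<p\le m+1.\tag{13}$$

Parts 2 and 3 of the next lemma are standard arguments of total positivity [16].

**Lemma 10.**

1. *If $\zeta\in\mathbb C_+\setminus\mathbb R$, then $s^{2m+1}(s+\zeta)(s+\bar\zeta)$ is admissible.*
2. *A product of two admissible polynomials is admissible.*
3. *If $\ell$ is admissible and $c\in\mathbb R$, then $(s+c)\ell$ is admissible.*

*Proof.* 1) Let $\ell$ be this polynomial, and suppose that $H_p(t_0)=0$ with $p\le m+1$ and $t_0>0$. Replacing $\zeta$ by $t_0\zeta$, we may assume $t_0=1$. There is then a real $q\ne0$ of degree less than $p$ with
$$\oint \frac{s^jq(s)e^s}{\ell(s)}\,ds=0,\qquad 0\le j<p .$$
Let $f$ be the real Hermite interpolation polynomial of $q(s)e^s$ at the zeros of $\ell$. The same integrals vanish with $f$ in place of $qe^s$. Expanding $f/\ell$ at infinity gives $\deg f\le2m+2-p$.

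Put $n'=2m+2-p$ and $m'=p-1$, so that $n'>m'\ge0$. The nonzero function $f(-z)-q(-z)e^{-z}$ lies in $\mathcal V_{n',m'}$ and vanishes at $0$ to order at least $2m+1=n'+m'$. By uniqueness, it is a real combination of $R_{n',m'}$ and $R_{n'-1,m'}$. It also vanishes at $\zeta$, which contradicts part 3 of Lemma 5.

2) For $j<\deg\ell$, the Laplace transform of $u_\ell^{(j)}$ is $s^j/\ell(s)$. Hence, for $j,k\le m$,
$$u_{\ell_1\ell_2}^{(j+k)}(t)=\int_0^tu_{\ell_1}^{(j)}(t-x)\,u_{\ell_2}^{(k)}(x)\,dx .$$
By Andréief's identity, the determinant $H_p(t)$ for $\ell_1\ell_2$ equals
$$\int_{0<x_1<\dots<x_p<t}\det\big[u_{\ell_1}^{(j)}(t-x_k)\big]\,\det\big[u_{\ell_2}^{(j)}(x_k)\big]\,dx_1\cdots dx_p,$$
where $0\le j<p$ and $1\le k\le p$. By (13), neither determinant vanishes on the connected domain of integration. The integral is therefore nonzero.

3) Suppose that $y=q(\partial)u_{(s+c)\ell}$ vanishes to order at least $p$ at $t_0>0$, with $q\neq0$ and $\deg q<p\le m+1$. Since $(s+c)\ell$ has degree at least $m+2$, we also have $y(0)=0$. By Rolle's theorem, $(e^{ct}y)'=e^{ct}q(\partial)u_\ell$ has at least $p$ zeros in $(0,t_0]$. This contradicts (13). ∎

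**Theorem 11.** *Let $1\le m\le n$ and $0\le d\le n+m$.*

1. *We always have $\nu(n,m,d)\ge d$. Equality holds if $n-m\ge d+(2m+1)\lfloor d/2\rfloor$.*
2. *The number $\nu(n,m,d)$ is finite if and only if $n-m\ge\lfloor3d/2\rfloor$.*

*Proof.* Put $M=N+1-d$.

*Lower bound.* Prescribe an $M$-fold zero at $0$ and $d$ positive zeros. These are $N+1$ linear conditions on the $N+1$ free coefficients of $D$. By Proposition 1 for $\mathcal V_{n-1,m}$, the homogeneous system has only the zero solution. Hence such a $D$ exists, and $\nu\ge d$.

*Equality.* The hypothesis says that $M\ge(2m+1)(\lfloor d/2\rfloor+1)$. Suppose that $D$ has more than $d$ zeros in $\mathbb C_+$. Select among them a conjugation-invariant family $\zeta_1,\dots,\zeta_k$ with $k\in\{d+1,d+2\}$. It contains at most $\lfloor d/2\rfloor+1$ nonreal pairs, and at least one by Proposition 1. By Lemma 10, the polynomial
$$\ell(s)=s^M\prod_{j=1}^k(s+\zeta_j)$$
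is admissible.

Let $0\le j\le m$. The function $s^jD(-s)/\ell(s)$ is entire, and $s^jP(-s)/\ell(s)=O(s^{-2})$ because $\deg\ell\ge N+2$. Therefore
$$\oint\frac{s^jQ(-s)e^s}{\ell(s)}\,ds=0 .$$
So $Q(-\partial)u_\ell$ vanishes to order at least $m+1$ at $t=1$. By (13), $Q=0$. But then $D=P$ has only $n$ zeros, a contradiction.

*Finiteness.* Assume $n-m\ge d+\lfloor d/2\rfloor$. Part 1 covers $d\le1$, so let $d\ge2$. Suppose that $D_k=P_k+Q_ke^{-z}$ are normalized quasipolynomials vanishing to order at least $M$ at $0$, whose numbers of zeros in $\mathbb C_+$ tend to infinity.

Rescale their coefficient vectors to have norm one, and pass to a subsequence converging to $P_\infty+Q_\infty e^{-z}\ne0$. The limit vanishes to order at least $M$ at $0$, so Proposition 1 gives $\deg P_\infty=n-h$ with $0\le h\le d$. Exactly $h$ zeros $p_{k,1},\dots,p_{k,h}$ of $P_k$ tend to infinity. They form a conjugation-invariant family, and
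$$P_k(z)=\tilde P_k(z)\prod_{j=1}^h(1-z/p_{k,j}),\qquad\deg\tilde P_k=n-h,\qquad\tilde P_k\to P_\infty .$$
Hence there are constants $C$ and $K_0\ge1$ such that $|Q_k/\tilde P_k|\le C|z|^{m-n+h}$ for $|z|\ge K_0$ and large $k$.

Let $K\ge K_0$, and let $z=x+iy$ be a zero of $D_k$ with $x>0$, $y\ge K$, and $|z-p_{k,j}|\ge K$ for all $j$. For $p=p_{k,j}$,
$$|1-z/p|^{-1}\le1+\frac{|z|}{|z-p|}\le\begin{cases}2+x&\text{if }\Im p\le0,\\ 2|z|/K&\text{if }\Im p>0.\end{cases}$$
The second case occurs at most $\lfloor h/2\rfloor$ times. Since $m-n+h+\lfloor h/2\rfloor\le0$ and $|z|\geq K$,
$$1=\Big|\frac{Q_k(z)}{P_k(z)}\Big|e^{-x}\le C|z|^{m-n+h}(2+x)^he^{-x}\Big(\frac{2|z|}K\Big)^{\lfloor h/2\rfloor}\le C'K^{m-n+h},$$
with $C'$ independent of $k$ and $K$. As $d\geq2$, we have $m-n+h\le-1$, so this is impossible for a large fixed $K$.

By conjugation, for large $k$ all zeros of $D_k$ in $\mathbb C_+$ lie in $h+1$ horizontal strips of height $2K$. Proposition 1 bounds their number independently of $k$, a contradiction.

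*Unboundedness.* Assume $n-m<d+\lfloor d/2\rfloor$. If $F\in\mathcal V_{n,m}\setminus\{0\}$ vanishes to order at least $M$ at $0$, then so does $F+\varepsilon R$, which is a multiple of a normalized quasipolynomial for small $\varepsilon\ne0$. By Hurwitz's theorem, it suffices to find such functions $F$ with arbitrarily many zeros in $\mathbb C_+$.

If $n-m<d$, take $F=R_{m-1,m}$. It vanishes to order $2m\ge M$, and it has infinitely many zeros in $\mathbb C_+$ by Lemma 2 and Proposition 3.

Otherwise put $k=n-m-d$ and $r=\lfloor d/2\rfloor$, so that $0\le k<r$. For large $\rho\in2\pi\mathbb N$, we seek
$$F_\rho=(1+z^2/\rho^2)^rP_\rho+Q_\rho e^{-z}$$
vanishing to order at least $M$ at $0$, with $P_\rho$ monic of degree $n-d$ and $\deg Q_\rho\le m$. This is a linear system of $M$ equations in $M$ unknowns, depending continuously on $1/\rho$. At $1/\rho=0$ it has the unique solution $R_{n-d,m}$. So it is solvable for large $\rho$, and $P_\rho,Q_\rho$ converge to the polynomials of $R_{n-d,m}$. By (3), the coefficient of $z^m$ in $Q_\rho$ tends to some $q_*\ne0$.

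Define $x_\rho>0$ by $x_\rho^re^{x_\rho}=\rho^{r-k}$. Then $x_\rho\to\infty$ and $x_\rho=O(\log\rho)$. At $z=i\rho+x_\rho+w$, locally uniformly in $w$,
$$1+\frac{z^2}{\rho^2}\sim\frac{2ix_\rho}\rho,\qquad\frac{P_\rho(z)}{Q_\rho(z)}\sim\frac{(i\rho)^k}{q_*},\qquad\frac{e^zF_\rho(z)}{Q_\rho(z)}\to1+\frac{(2i)^ri^k}{q_*}e^w .$$
The limit has infinitely many zeros, and $x_\rho\to\infty$. By Hurwitz's theorem, the number of zeros of $F_\rho$ in $\mathbb C_+$ tends to infinity. ∎

## IV. An Illustrative Example: PD and PID Control of a Pendulum

For a pendulum of length $L$ under gravity $g$, the delayed PD loop considered in [4] has
$$\Delta(\lambda)=\lambda^2+g/L+(k_d\lambda+k_p)e^{-\lambda\tau}.$$
By Corollary 7, a real triple root is dominant if and only if $\lambda_0\tau\ge-2$. The restriction $\lambda_0\tau\ge-1$ in [4, Proposition 11] is therefore unnecessary. For this second-order case, see also [9], [10].

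Adding an integral term gives
$$\Delta(\lambda)=\lambda(\lambda^2+g/L)+(k_d\lambda^2+k_p\lambda+k_i)e^{-\lambda\tau}.$$
Now $n=3$ and $m=2$, so a quadruple root has the intermediate multiplicity $n+m-1$.

**Proposition 12.** *Let $c=g\tau^2/L>0$, $\lambda_0\in\mathbb R$ and $y=\tau\lambda_0+3$. The PID gains can be chosen to make $\lambda_0$ a root of multiplicity at least four if and only if $y^3+(c-9)y+6=0$. This root is dominant if and only if $y\ge3^{1/3}$. Such a dominant root exists exactly when $c\le9-3^{5/3}$, and it is then negative and strictly dominant.*

*Proof.* Put $\mu=\tau\lambda_0$, so that $P(z)=(z+\mu)^3+c(z+\mu)$. The gains can cancel the first three Taylor coefficients of $e^zD=e^zP+Q$. The fourth vanishes exactly when
$$0=(1+\partial)^3P(0)=y^3+(c-9)y+6,$$
that is, when $9-c=y^2+6/y$. In that case (4) and (12) give
$$B=\tfrac12(1+\partial)^4P(0)=y^2-3/y,\qquad 2A=5-3y+B.$$
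We apply Theorem 6 in three cases.

- If $y<0$, then $B>0$ and $A>5/2$. By (7), $\beta(A)>2A-5>B$, so dominance fails.
- If $0<y<3^{1/3}$, then $B<0$, and dominance fails again.
- If $y\ge3^{1/3}$, then $B\ge0$. Also $y<3$ because $c>0$. Hence $\lambda_0<0$, $B<3y$ and $A<5/2$, which gives strict dominance.

Finally, $y^2+6/y$ increases from $3^{5/3}$ to infinity on $[3^{1/3},\infty)$. ∎

## V. Conclusion

For $1\le m\le n$, the dominance of a real root of multiplicity at least $n+m-1$ is decided by the two numbers in (4). At multiplicity $n+m$ in the retarded case, the criterion is a single linear inequality in $\lambda_0$. Below $n+m-1$ we have obtained a sufficient test for the intermediate multiplicities, not a characterization, together with the exact range in which the number of roots to the right is uniformly bounded. The value of $\nu(n,m,d)$ between the two thresholds of Theorem 11 remains to be determined.
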